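# Minimax Regret for Bellman Complete and Linear Mixture MDPs with Few Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Bellman completeness and linear mixtures are two standard models for reinforcement learning with $d$-dimensional features. In both, the best known regret over $K$ episodes scales as $d\sqrt K$, but the matching lower bounds use exponentially many actions. We determine the minimax regret of both models for every number of actions $A$, up to logarithmic factors, once $K$ exceeds a polynomial in $d$ and the horizon $H$. With values bounded by one, it is $H\sqrt{dK\min\{d,\log A\}}$ under Bellman completeness and $\sqrt{dHK\min\{d,H\log A\}}$ for linear mixtures. Few actions can therefore save a factor of $\sqrt d$, but for linear mixtures a long horizon takes the saving back. Our algorithm builds an experimental design from Gaussian perturbations and estimates values on an independent replay of that design.

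## 1 INTRODUCTION

Sequential decision problems often pair a very large state space with a short list of actions. A treatment plan picks one of a few doses given a long patient history. A controller admits or rejects a job given the state of a whole network. Linear function approximation is the basic tool for generalizing across such states.

We study episodic Markov decision processes (MDPs) with a countable state space, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. Rewards satisfy $|R_h|\le1$, and every policy $\pi$ satisfies $|Q_h^\pi|\le 1$. (If rewards lie in $[0,1]$ and values in $[0,H]$, multiply our upper bounds by $H$.) Let $J(\pi)$ be the value of $\pi$, let $J^\star$ be the optimal value, and let $\Delta(\pi)=J^\star-J(\pi)$. A learner that plays $\pi_1,\dots,\pi_K$ has regret
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\Delta(\pi_k).$$

For linear contextual bandits, the role of the action set is well understood. The regret is $\tilde\Theta(d\sqrt K)$ for arbitrary action sets and $\tilde\Theta(\sqrt{dK})$ for small ones (Auer, 2002; Chu et al., 2011). For MDPs, Jin et al. (2020) raised the question of the optimal dependence on $d$, and Ayoub et al. (2020) left a gap between $\sqrt d$ and $d$. Lower bounds of order $d\sqrt K$ are known (Zanette et al., 2020; Zhou et al., 2021), but they need $2^{\Omega(d)}$ actions. This leaves the following question:

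> *How much does a small action set reduce regret under Bellman completeness and in linear mixture MDPs?*

The bandit argument does not transfer directly. It needs a design that is independent of the regression noise, whereas an RL agent must learn from its transitions how to reach informative states. It also takes a union bound over the $A$ actions of a context that the learner does not control. In an MDP, earlier actions can steer toward whichever of $A^H$ states has the largest error.

**Our contributions.**

- Under linear Bellman completeness, we improve the regret bound $\tilde O(dH\sqrt K)$ to $\tilde O(H\sqrt{dK\min\{d,\log A\}})$. We need no reachability assumption, and the number of states does not enter.
- For linear mixtures, we prove the bound $\tilde O(\sqrt{dHK\min\{d,H\log A\}})$. When $H\log A<d$, this improves the best known bound by a factor of $\sqrt{d/(H\log A)}$.
- We prove matching lower bounds for every $A\ge2$. In particular, once $H\ge d$, linear mixtures with two actions are as hard as those with arbitrarily many.

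## 2 RELATED WORK

Write $\mathcal T_hV(s,a)=\mathbb E[R_h+V(s_{h+1})\mid s_h=s,a_h=a]$. All value functions vanish at step $H+1$.

**Definition 2.1 (Linear Bellman completeness).** The learner knows bounded features $\phi_h(s,a)\in\mathbb R^d$. For every $h$ and every $\theta\in\mathbb R^d$, the backup $\mathcal T_hV$ of $V=\max_a\phi_{h+1}(\cdot,a)^\top\theta$ is linear in $\phi_h$.

**Definition 2.2 (Linear mixture).** The rewards are known functions $r_h(s,a)\in[0,1/H]$. The transition kernel is $P_h=\sum_{j=1}^d\theta^\star_{h,j}P_h^j$, for known signed kernels $P^j_h$ of bounded total variation. Thus $P_hV=(\phi_h^V)^\top\theta_h^\star$, where $\phi^V_h(s,a)=(P_h^jV(s,a))_{j\le d}$. We call $\theta=(\theta_h)$ *valid* if it defines probability kernels.

The learner can restrict to the span of the features and change coordinates by John's theorem. In the first model we may therefore assume $\|\phi_h\|\le1$ and $\|\theta\|\le\sqrt d\,\sup|\phi_h^\top\theta|$. In the second we may assume $\|\phi_h^V\|\le\|V\|_\infty$, and $\|\theta_h\|\le\sqrt d$ for valid $\theta$.

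Under completeness, ELEANOR (Zanette et al., 2020) has regret $\tilde O(dH\sqrt K)$. Later work concentrates on computation, first for constantly many actions (Golowich and Moitra, 2024) and recently for all finite action sets (Fan, 2026). For the subclass of linear MDPs with rewards in $[0,1/H]$, He et al. (2023) obtain $\tilde O(d\sqrt{HK})$. For linear mixtures, Zhou et al. (2021) obtain $\tilde O(d\sqrt{HK}+H\sqrt{dK})$, and a lower bound of $\Omega(d\sqrt{HK})$ with $2^{d-1}$ actions. To our knowledge, for neither of our models was a $\sqrt{dK}$ bound known that is polynomial in $H$ and independent of the number of states.

Our algorithm draws on experimental design for bandits.

- Separating the data that builds a design from the data used for estimation follows the Planner-Sampler method of Zanette et al. (2021).
- Ruan et al. (2021) and Brunskill et al. (2026) control uncertainty on average over contexts. The latter also bound leverage scores before applying matrix concentration, by mixing in a G-optimal design. We cannot choose states, so we cap regression weights instead, as Zhou and Gu (2022) do.
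- Designs that minimize a Gaussian width appear in Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Exploration by Gaussian perturbation is due to Osband et al. (2016), and its convex-analytic view to Abeille and Lazaric (2017).
- Lemma 3.3 combines the trajectory-level change of measure of Kearns et al. (1999) with the selection-bias argument of Russo and Zou (2016).

Our warm-up uses ELEANOR's global optimism, elimination by average Bellman error (Jiang et al., 2017), a reference value function (Zhang et al., 2020), and regression on the most uncertain value target (Zhang et al., 2021).

## 3 APPROACH OVERVIEW

**Notation.** For a bounded function $\delta=(\delta_h)$ of states and actions, let $\langle\delta\rangle_\pi=\mathbb E^\pi\sum_h\delta_h(s_h,a_h)$, and define
$$F(\delta)=\max_\pi\{\langle\delta\rangle_\pi-\Delta(\pi)\}.$$
This is the change in optimal value when $\delta$ is added to the reward. It is convex and monotone, and $F(0)=0$. A policy is *$\varepsilon$-optimal for $\delta$* if it attains this maximum to within $\varepsilon$. Vectors $z\in\mathbb R^{dH}$ have blocks $z_h\in\mathbb R^d$, and $\phi^\top z$ denotes the function $(h,s,a)\mapsto\phi_h(s,a)^\top z_h$. We write $\|x\|_M^2=x^\top Mx$, and $C$ denotes absolute constants.

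We first record some standard consequences of telescoping.

**Lemma 3.1.** Let $Q$ be bounded. Define $V_h=\max_aQ_h$, the gap $g_h=V_h-Q_h$, and the residual $\delta_h=Q_h-\mathcal T_hV_{h+1}$. For every policy $\pi$ and step $h$:

1. $V_1(s_1)-J(\pi)=\langle g+\delta\rangle_\pi$. Hence $V_1(s_1)=J^\star+F(\delta)$, and the greedy policy $\pi^Q$ is optimal for $\delta$.
2. $\Delta(\pi^Q)\le F(2\delta)+2F(-\delta)$.
3. $\mathbb E^\pi|V_h-V_h^\star|(s_h)\le F(\delta)+2\Delta(\pi)+2\langle|\delta|\rangle_\pi$.

It is therefore enough to make $F$ small at the estimation error. In a contextual bandit, one does this by making the expected leverage of every policy small. Under completeness, this may take exponentially many episodes.

**Example 3.2.** Let all rewards be zero, and let the state record the past actions. All features equal $(1,0)$, with one exception. A secret sequence of $H-1$ actions leads to one of two equally likely states, where every action has feature $(1,1)$ or $(1,-1)$, respectively. Every backup is constant, so the MDP is Bellman complete. Yet finding the two high-leverage states takes $\Omega(A^{H-1})$ episodes.

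We instead target the Gaussian width $\mathbb EF(\psi^\top\xi)$, where $\psi$ is the feature map used in regression and $\xi$ is a Gaussian vector with the estimator's covariance. The next lemma shows that if the width is large, then the policy that is optimal for a random $\xi$ collects large leverage. Playing that policy makes progress, even though we never search for high-leverage states.

**Lemma 3.3.** Fix any MDP and bounded maps $\psi_h(s,a)\in\mathbb R^d$. Let $\xi_h\sim\mathcal N(0,\Sigma_h)$ be independent, and let the policy $\pi_\xi$ depend arbitrarily on $\xi$. Then
$$\mathbb E_\xi\langle\psi^\top\xi\rangle_{\pi_\xi}\le\sqrt{2H\log A\cdot\mathbb E_\xi\big\langle\|\psi\|_\Sigma^2\big\rangle_{\pi_\xi}}.$$

*Proof.* For $\alpha>0$, let $X=\sum_h(\alpha\psi_h^\top\xi_h-\frac{\alpha^2}2\|\psi_h\|^2_{\Sigma_h})$, evaluated along a trajectory. For each fixed trajectory, $\mathbb E_\xi e^X=1$. A trajectory is at most $A^H$ times as likely under $\pi_\xi$ as under uniformly random actions, so $\mathbb E_\xi\mathbb E^{\pi_\xi}e^X\le A^H$. Jensen's inequality gives $\mathbb EX\le H\log A$. Optimize over $\alpha$. ∎

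The cost $H\log A$ is paid once per trajectory. A union bound over reachable states would pay it at every step and lose a factor of $\sqrt H$.

To use the lemma, we must plan for perturbed rewards to accuracy $o(K^{-1/2})$ without knowing the dynamics. This is possible because all the relevant value functions are close to one reference function, and small differences can be estimated with small variance. A warm-up of about $K^{4/5}$ episodes suffices.

## 4 MAIN RESULT

Let $p=\lceil C_0dH\log K\rceil$ for a large absolute constant $C_0$. We assume $K\ge p^{30}$, since otherwise the regret is at most $2K\le2p^{18}K^{2/5}$. The warm-up produces the following object.

**Definition 4.1.** An *$(\varepsilon,\mathcal V)$-local model* consists of known functions $\bar Q_h,\psi_h,\sigma_h$, known matrices $M_h\succeq I$, and a known map $w\mapsto\pi(w)$. Write $\bar V_h=\max_a\bar Q_h$ and $\mathcal E(L)=\{z:\|z_h\|_{M_h}\le L\ \forall h\}$. We require:

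- **(L1)** $|\bar Q_h|\le1$, $\|\psi_h\|\le1$, and $\mathcal T_h\bar V_{h+1}-\bar Q_h=\psi_h^\top u_h$ for some unknown $u\in\mathcal E(p)$.
- **(L2)** $\sigma_h^2(s,a)\in[1/H,4]$ bounds the conditional variance of $R_h+\bar V_{h+1}(s_{h+1})$, and $\langle\sigma^2\rangle_\pi\le\mathcal V$ for all $\pi$.
- **(L3)** For every $w\in\mathcal E(p^3)$, the policy $\pi(w)$ is $\varepsilon$-optimal for $\psi^\top(w-u)$.

**Lemma 4.2 (Warm-up).** In each model there is a procedure that, with probability at least $1-1/K$, has total suboptimality $O(p^{13}K^{2/5})$ and returns a local model with $\varepsilon\le2p^{12}K^{-3/5}$. Under completeness $\mathcal V=4H$, and for linear mixtures $\mathcal V=6$.

After the warm-up we run Algorithm 1 until the $K$ episodes are used. All of its matrices are block diagonal, with blocks indexed by $h$.

**Algorithm 1 (Perturb and replay).** Set $\tau=p^{-8}$, $\Lambda^0_h=M_h/(Hp^2)$ and $\hat u=0$. For $n=1,2,4,\dots$, run the following phase, starting from $\Lambda_1=\Lambda^0$.

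1. For $t=1,\dots,n$:
   - Draw $\xi_t\sim\mathcal N(0,\Lambda_t^{-1})$ and set $\pi_t=\pi(\hat u+144\xi_t)$. If the argument is outside $\mathcal E(p^3)$, use any policy.
   - *Design episode.* Run $\pi_t$ and record $f_{t,h}=(\psi_h/\sigma_h)(s_h,a_h)$. Define $\omega_{t,h}(f)=\min\{1,\tau/\|f\|^2_{\Lambda_{t,h}^{-1}}\}$ and set
   $$\Lambda_{t+1,h}=\Lambda_{t,h}+\omega_{t,h}(f_{t,h})f_{t,h}f_{t,h}^\top.$$
   - *Replay episode.* Run $\pi_t$ again. Record its rescaled features $f'_{t,h}$, the weights $\omega'_{t,h}=\omega_{t,h}(f'_{t,h})$, and the targets
   $$y_{t,h}=\big(R_h+\bar V_{h+1}(s_{h+1})-\bar Q_h(s_h,a_h)\big)/\sigma_h(s_h,a_h).$$
2. Set $\Lambda'_h=\Lambda^0_h+\sum_t\omega'_{t,h}f'_{t,h}f_{t,h}'^\top$ and $\hat u_h\leftarrow(\Lambda'_h)^{-1}\sum_t\omega'_{t,h}f'_{t,h}y_{t,h}$.

**Theorem 4.3.** Given an $(\varepsilon,\mathcal V)$-local model, Algorithm 1 has regret
$$O\Big(\sqrt{dHK\min\{H\log A,\ d\mathcal V\}}\,\log K+K\varepsilon+p^{13}\Big).$$

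*Proof sketch.* Lemma 3.3 and the elliptical potential bound the total gain $\sum_t\mathbb E\langle\psi^\top\xi_t\rangle_{\pi_t}$ of a phase. By convexity, this gain controls both the regret of the phase and the Gaussian width of its final design, up to a fraction of the previous phase's error. Replays never influence the design of their own phase. Hence the new estimation error is dominated by a constant multiple of a Gaussian perturbation, and the resulting recursion contracts. The full proof is in Appendix A.4. ∎

Failure of the warm-up adds at most $2$ to the regret, so Lemma 4.2 and Theorem 4.3 give our main result.

**Theorem 4.4.** In each model there is an algorithm whose regret is at most $O(p^{18}K^{2/5})$ plus

- $O\big(H\sqrt{dK\min\{d,\log A\}}\,\log K\big)$ under linear Bellman completeness;
- $O\big(\sqrt{dHK\min\{d,H\log A\}}\,\log K\big)$ for linear mixtures.

We note three properties of the method.

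- **Size of the perturbation.** It is a constant multiple of the estimator's standard deviation. Frequentist analyses of linear Thompson sampling usually inflate it by $\sqrt d$.
- **Dependence on $A$.** No parameter of the algorithm depends on $A$, and neither does the lower-order term.
- **Sample complexity.** Returning a uniformly random played policy gives expected suboptimality $\mathrm{Reg}(K)/K$. With few actions, the leading term of the sample complexity is therefore linear in $d$.

## 5 BELLMAN COMPLETENESS VS LINEAR MIXTURES

Both rates are optimal. The lower bounds embed a hypercube bandit of a standard type (compare Chu et al., 2011; Li et al., 2019).

**Definition 5.1.** The problem $\mathcal B_{m,k}$ has a hidden, uniformly random $\zeta\in\{\pm1\}^{m\times k}$. In each of $K$ rounds, the learner sees a uniform context $i\in[m]$ and picks $a\in\{\pm1\}^k$. It receives a $\pm1$ reward with mean $\alpha a^\top\zeta_i$, where $\alpha=\frac14\sqrt{m/K}$.

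**Lemma 5.2.** If $\alpha k\le1/2$, every learner has expected regret at least $k\sqrt{mK}/8$ on $\mathcal B_{m,k}$.

**Theorem 5.3.** Let $d,A\ge2$, $H\ge4$ and $K\ge d^2H^2$. Every algorithm has regret

- $\Omega\big(H\sqrt{dK\min\{d,\log A\}}\big)$ on some linear Bellman complete MDP;
- $\Omega\big(\sqrt{dHK\min\{d,H\log A\}}\big)$ on some linear mixture MDP.

The first construction places an independent bandit at each step. The second exploits the fact that any amount of known dynamics costs a linear mixture only one dimension. The agent can spend $H/4$ steps spelling out one of $A^{\Omega(H)}$ arms before a single uncertain transition. As in Domingues et al. (2021), that transition can occur at any of $\Omega(H)$ steps.

In the common convention of rewards in $[0,1]$, the minimax regret of linear mixture MDPs is thus $\tilde\Theta\big(\sqrt{dH^3K\min\{d,H\log A\}}\big)$.

## 6 DISCUSSION

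We determined how the number of actions affects minimax regret in two standard linear models. The results have three limitations.

First, they are statistical. Like ELEANOR, the warm-up and the map $\pi(w)$ solve nonconvex problems, and we do not claim a polynomial running time.

Second, the leading term dominates only when $K$ exceeds a high-degree polynomial in $d$ and $H$, which we have not optimized. We also do not allow adversarial initial states. Under completeness, an unknown initial distribution is covered by adding a dummy first step.

Third, our lower bound under completeness uses reward noise of constant size at every step, as the model of Zanette et al. (2020) permits. If rewards are confined to $[0,1/H]$, rescaling that instance shows that our dependence on $d$, $A$ and $K$ remains optimal. We do not settle the power of $H$ in that subclass.

## A OMITTED PROOFS

Appendix A.1 collects standard tools. Appendices A.2 and A.3 prove Lemma 4.2, Appendix A.4 proves Theorem 4.3, and Appendix A.5 proves the lower bounds. Throughout,
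$$N=\lceil K^{4/5}\rceil,\qquad\varepsilon_0=p^{12}N^{-1/2}\le1,\qquad\gamma=p^{10}N^{-3/4},\qquad\varepsilon=2p^2\gamma.$$

Each warm-up uses $O(pH)$ concentration events, each failing with probability at most $K^{-10}$. We work on their intersection. Outside it, the algorithm stops its loop after $p$ rounds and replaces any undefined choice arbitrarily.

### A.1 Standard tools

**Proof of Lemma 3.1.** Telescoping gives
$$V_h(s)-V_h^\pi(s)=\mathbb E^\pi\Big[\sum_{k\ge h}(g_k+\delta_k)\,\Big|\,s_h=s\Big].$$
Part 1 follows because $g\ge0$, with equality along $\pi^Q$.

For part 2, evaluating $F(2\delta)$ at $\pi^Q$ gives $F(2\delta)\ge2F(\delta)+\Delta(\pi^Q)$. Convexity gives $-F(\delta)\le F(-\delta)$.

For part 3, subtract the same identity for $Q^\star$. This gives $\mathbb E^\pi|V_h-V_h^\star|\le\langle g\rangle_\pi+\Delta(\pi)+\langle|\delta|\rangle_\pi$. By part 1, $\langle g\rangle_\pi=F(\delta)+\Delta(\pi)-\langle\delta\rangle_\pi$. ∎

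We use the following facts. The first two are from Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11), and the third is Freedman's inequality.

- **(S1)** Let $x_i\in\mathbb R^d$ be predictable with $\|x_i\|\le1$, let $\eta_i$ be martingale differences with $|\eta_i|\le L$, and let $M_t=I+\sum_{i<t}x_ix_i^\top$. With probability $1-e^{-\iota}$, all $t\le K$ satisfy $\|\sum_{i<t}x_i\eta_i\|^2_{M_t^{-1}}\le L^2(d\log(1+K)+2\iota)$.
- **(S2)** If $M_{t+1}=M_t+x_tx_t^\top$ and $\|x_t\|_{M_t^{-1}}\le1$, then $\sum_{t\le n}\|x_t\|^2_{M_t^{-1}}\le2\log(\det M_{n+1}/\det M_1)$.
- **(S3)** Let $X_t\in[0,L]$ be adapted, with conditional means $\mu_t$, and let $\alpha\in(0,1]$. With probability $1-2e^{-\iota}$, we have $|\sum_t(X_t-\mu_t)|\le\alpha\sum_t\mu_t+L\iota/\alpha$.

**Lemma A.1.** Let $X_\theta$ be functions of an episode, indexed by a subset of the radius-$K$ ball of $\mathbb R^{2d}$. Suppose they are $K$-Lipschitz in $\theta$ and bounded by $L\ge1$. With probability $1-K^{-10}$, the average $\hat{\mathbb E}$ over $N$ i.i.d. episodes satisfies, for all $\theta$,
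$$|\hat{\mathbb E}X_\theta-\mathbb EX_\theta|\le C\sqrt{\frac{L\,\mathbb E|X_\theta|\,d\log K}N}+\frac{CLd\log K}N.$$
The right side is at most $\gamma$ when $L\le4p^7$ and $\mathbb E|X_\theta|\le20\varepsilon_0$.

*Proof.* Apply Bernstein's inequality on a $K^{-3}$-net, using $\mathbb EX_\theta^2\le L\,\mathbb E|X_\theta|$. For the last claim, use $d\log K\le p/C_0$. ∎

**Lemma A.2.** Let $x^j,v^j\in\mathbb R^{dH}$, for $j=1,2,\dots$, have blocks of norm at most $K$. Suppose $|(x_h^i)^\top v_h^j|\le10\gamma$ for all $i<j$ and all $h$, and $|(x^j)^\top v^j|>p^2\gamma$ for all $j$. Then the sequence has fewer than $p$ terms.

*Proof.* Let $\Sigma_{j,h}=K^{-4}I+\sum_{i<j}x_h^i(x_h^i)^\top$. For $j\le p$ we have $\|v_h^j\|_{\Sigma_{j,h}}\le10\gamma\sqrt p$. Since $p^{3/2}\ge10H$, Cauchy–Schwarz gives an $h$ with $\|x_h^j\|_{\Sigma_{j,h}^{-1}}>1$. Each term therefore at least doubles $\prod_h\det\Sigma_{j,h}$. Having $p$ terms would give $2^p\le(1+pK^6)^{dH}$, which is false for large $C_0$. ∎

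### A.2 Proof of Lemma 4.2 under Bellman completeness

For $\theta\in\mathbb R^{dH}$, let $Q^\theta=\phi^\top\theta$, with maximum $V^\theta$ and greedy policy $\pi^\theta$. Put $|\theta|=\sup|\phi^\top\theta|$.

By completeness, the residual of $Q^\theta$ equals $\phi^\top z(\theta)$ for a unique $z(\theta)$. Solving backward from step $H$ shows that $\theta\mapsto z(\theta)$ is a bijection. The parameter $\theta^\star$ of $Q^\star$ has $z(\theta^\star)=0$. We have $|z(\theta)|\le1+2|\theta|$. Since $Q^\theta$ is the optimal $Q$-function after adding $\phi^\top z(\theta)$ to the reward, we also have $|\theta|\le1+H|z(\theta)|$.

**Version spaces.** Let $M_{t,h}=I+\sum\phi_h\phi_h^\top$, summed over the warm-up episodes before episode $t$. Let $\mathcal E_t(L)$ be the corresponding sets from Definition 4.1. They shrink as $t$ grows.

The observable
$$Y_h(\theta)=Q_h^\theta(s_h,a_h)-R_h-V_{h+1}^\theta(s_{h+1})$$
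has conditional mean $\phi_h^\top z_h(\theta)$. Define $\hat z_{t,h}(\theta)=M_{t,h}^{-1}\sum\phi_hY_h(\theta)$.

Apply (S1) on a $1/K$-net of values of $\theta_{h+1}$. The ridge bias is at most $\sqrt d(1+2|\theta|)$. So for all $t$, all $h$ and all $|\theta|\le K$,
$$\|\hat z_{t,h}(\theta)-z_h(\theta)\|_{M_{t,h}}\le C(1+|\theta|)\sqrt{d\log K}\le(1+|\theta|)p/4.$$
Define the known sets
$$\Theta_t(L)=\{\theta:\ |\theta|\le L,\ \|\hat z_{t,h}(\theta)\|_{M_{t,h}}\le pL/2\ \forall h\}.$$
Then $\theta^\star\in\Theta_t(1)$, and for $1\le L\le p^{10}$,
$$\theta\in\Theta_t(L)\Rightarrow z(\theta)\in\mathcal E_t(pL),\qquad z(\theta)\in\mathcal E_t(L)\Rightarrow\theta\in\Theta_t(pL).\tag{1}$$

**Step 1: optimism.** For $t\le N$, play the greedy policy $\pi_t$ of a maximizer $\theta^t$ of $V_1^\theta(s_1)$ over $\Theta_t(p^{10})$.

Fix $z\in\mathcal E_{N+1}(p^9)$. By (1), its preimage is feasible at every $t$, so $F(\phi^\top z)\le F(\phi^\top z(\theta^t))$. Lemma 3.1 and (1) then give
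$$\Delta(\pi_t)+F(\phi^\top z)\le\langle\phi^\top z(\theta^t)\rangle_{\pi_t}\le p^{11}\big\langle\|\phi\|_{M_t^{-1}}\big\rangle_{\pi_t}.$$
By (S2), Cauchy–Schwarz and Azuma's inequality, the right sides sum to at most $p^{12}\sqrt N=N\varepsilon_0$. Taking $z=0$ bounds the suboptimality of this step by $N\varepsilon_0$. Dropping $\Delta(\pi_t)$ gives
$$F(\phi^\top z)\le\varepsilon_0\quad\text{for all }z\in\mathcal E_{N+1}(p^9).\tag{2}$$
By (1), (2) and Lemma 3.1(2), we have $\Delta(\pi^\theta)\le3\varepsilon_0$ whenever $t>N$ and $\theta\in\Theta_t(p^7)$.

**Step 2: elimination.** We now play batches of $N$ episodes and keep updating $M_t$ and $\Theta_t$. Let $m_{i,h}(\theta)$ be the average of $Y_h(\theta)$ over batch $i$. Call $\theta,\theta'\in\Theta_t(p^7)$ *indistinguishable* if $|m_{i,h}(\theta)-m_{i,h}(\theta')|\le8\gamma$ for all completed batches $i$ and all $h$.

While some indistinguishable pair has $V_1^\theta(s_1)-V_1^{\theta'}(s_1)>p^2\gamma$, play $\pi^\theta$ for one batch.

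Let $\pi^i$ be the policy of batch $i$. Let $x_h^i=\mathbb E^{\pi^i}\phi_h$, and let $\hat x_h^i$ be the corresponding batch average. We claim that at any time $t$ after batch $i$, all $\theta\in\Theta_t(p^7)$ and $w\in\mathcal E_t(p^3)$ satisfy
$$|m_{i,h}(\theta)-m_{i,h}(\theta^\star)-(x_h^i)^\top z_h(\theta)|\le\gamma,\qquad|(\hat x_h^i-x_h^i)^\top w_h|\le\gamma.\tag{3}$$

To see this, take $z\in\mathcal E_t(p^8)$. The batch average of $|\phi_h^\top z_h|$ is at most $p^8/\sqrt N$, so Lemma A.1 gives $\langle|\phi^\top z|\rangle_{\pi^i}\le\varepsilon_0$. Applying Lemma A.1 again, to $\phi_h^\top w_h$, proves the second inequality.

For the first, Lemma 3.1(3) and (2) give $\mathbb E^{\pi^i}|V_h^\theta-V_h^\star|\le9\varepsilon_0$ for every $h$. Moreover,
$$Y_h(\theta)-Y_h(\theta^\star)=\phi_h^\top z_h(\theta)+P_h(V^\theta_{h+1}-V^\star_{h+1})-(V^\theta_{h+1}-V^\star_{h+1})(s_{h+1}).$$
This variable is bounded by $4p^7$ and has mean absolute value at most $19\varepsilon_0$. Lemma A.1 now proves (3).

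For the pair chosen in round $j$, put $v^j=z(\theta)-z(\theta')$. Since $\pi^j$ is optimal for $\phi^\top z(\theta)$,
$$p^2\gamma<F(\phi^\top z(\theta))-F(\phi^\top z(\theta'))\le(x^j)^\top v^j.$$
By (3), $|(x_h^i)^\top v_h^j|\le10\gamma$ for $i<j$. Lemma A.2 shows that there are fewer than $p$ batches. Their total suboptimality is at most $3pN\varepsilon_0$.

**Step 3: the local model.** Drop the final time index. Choose any $\bar\theta\in\Theta(1)$, and set $\bar Q=Q^{\bar\theta}$, $\psi=\phi$ and $\sigma^2\equiv4$. Then (L1) holds with $u=-z(\bar\theta)$, and (L2) holds with $\mathcal V=4H$.

Given $w\in\mathcal E(p^3)$, let $\pi(w)=\pi^\theta$ for any $\theta\in\Theta(2p^4)$ such that
$$|m_{i,h}(\theta)-m_{i,h}(\bar\theta)-(\hat x_h^i)^\top w_h|\le3\gamma\quad\text{for all }i,h.$$
Such a $\theta$ exists, because the preimage $\theta^w$ of $w-u$ qualifies by (1) and (3).

Put $e=z(\theta)-(w-u)$. By (3), $|(x_h^i)^\top e_h|\le6\gamma$ for all $i,h$. Let $\theta^+$ be the preimage of $z(\theta)+e\in\mathcal E(6p^5)$. By (1), $\theta^+\in\Theta(p^7)$. By (3), both $\theta^w$ and $\theta^+$ are indistinguishable from $\theta$. Since the loop has ended,
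$$F(\phi^\top(w-u))\le F(\phi^\top z(\theta))+p^2\gamma,$$
$$\langle\phi^\top e\rangle_{\pi^\theta}\le F(\phi^\top(z(\theta)+e))-F(\phi^\top z(\theta))\le p^2\gamma.$$
Therefore
$$\langle\phi^\top(w-u)\rangle_{\pi^\theta}-\Delta(\pi^\theta)=F(\phi^\top z(\theta))-\langle\phi^\top e\rangle_{\pi^\theta}\ge F(\phi^\top(w-u))-\varepsilon,$$
which is (L3). ∎

### A.3 Proof of Lemma 4.2 for linear mixtures

**Step 1: optimism.** Start from $M_{1,h}=I$ and define
$$b_{t,h}(s,a)=\max_{\|V\|_\infty\le1}\|\phi_h^V(s,a)\|_{M_{t,h}^{-1}}\le1.$$
On visiting $(s,a)$ at step $h$, take a maximizing $V$. Add the pair $(\phi_h^V(s,a),V(s_{h+1}))$ to a ridge regression with Gram matrix $M_{t,h}$ and estimate $\hat\theta_{t,h}$.

Let $\mathcal C_t$ be the set of valid $\theta$ with $\|\theta_h-\hat\theta_{t,h}\|_{M_{t,h}}\le p/2$ for all $h$. By (S1), $\theta^\star\in\mathcal C_t$. So for every $\theta\in\mathcal C_t$ and every bounded $W$,
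$$|(\phi_h^W)^\top(\theta_h-\theta_h^\star)|\le p\|W\|_\infty b_{t,h}.\tag{4}$$

For $t\le N$, jointly choose a model in $\mathcal C_t$ and a policy $\pi_t$ to maximize the value of the reward $r+p^9b_t$, and play $\pi_t$. These value functions are bounded by $2Hp^9$. Write $b=b_{N+1}\le b_t$. Optimism, telescoping and (4) give
$$\Delta(\pi_t)+F(p^9b)\le(p^9+2Hp^{10})\langle b_t\rangle_{\pi_t}\le p^{11}\langle b_t\rangle_{\pi_t}.$$
As in Appendix A.2, the right sides sum to at most $N\varepsilon_0$. So this step has suboptimality at most $N\varepsilon_0$, and $F(p^9b)\le\varepsilon_0$. That is,
$$p^9\langle b\rangle_\pi\le\Delta(\pi)+\varepsilon_0\quad\text{for every }\pi.\tag{5}$$

**Step 2: reference and variances.** Freeze $M=M_{N+1}$ and $\mathcal C=\mathcal C_{N+1}$. Pick $\bar\theta\in\mathcal C$. Let $\bar Q\in[0,1]$ be its optimal $Q$-function, with gap $g$. Then (L1) holds with $\psi_h=\phi_h^{\bar V_{h+1}}$ and $u=\theta^\star-\bar\theta$. By Lemma 3.1(1),
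$$\langle g\rangle_\pi=\bar V_1(s_1)-J(\pi)+\langle\psi^\top u\rangle_\pi\le\min\{1,\varepsilon_0+\Delta(\pi)\}+p\langle b\rangle_\pi.\tag{6}$$

By (4), the conditional variances of $\bar V_{h+1}$ under $\bar\theta$ and $\theta^\star$ differ by at most $3pb_h$. Set
$$\sigma_h^2=\min\{1,\ \mathrm{Var}_{\bar\theta}(\bar V_{h+1})+3pb_h\}+1/H.$$
Since $\bar V_h-P_h\bar V_{h+1}=r_h+g_h-\psi_h^\top u_h$, the true variances satisfy
$$\mathbb E^\pi\sum_h\mathrm{Var}_{\theta^\star}(\bar V_{h+1})\le\mathbb E^\pi\sum_h\big(\bar V_h^2-(P_h\bar V_{h+1})^2\big)\le2\langle r+g+pb\rangle_\pi.$$
With (5) and (6), this gives $\langle\sigma^2\rangle_\pi\le5+10p\langle b\rangle_\pi\le6$, which is (L2).

**Step 3: elimination.** For $w\in\mathcal E(p^3)$ and $\theta\in\mathcal C$, let $W$ be the value function of $\pi$ in model $\theta$ under the known reward $\psi^\top w-g$. Write $J_\theta(\pi,w)=W_1(s_1)$. We have $|W|\le p^4$, and under the true dynamics
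$$W_h(s)=\mathbb E^\pi\Big[\sum_{k\ge h}\big(\psi_k^\top w_k-g_k+(\phi_k^{W_{k+1}})^\top(\theta_k-\theta_k^\star)\big)\,\Big|\,s_h=s\Big].\tag{7}$$
By (6),
$$J_{\theta^\star}(\pi,w)=J(\pi)+\langle\psi^\top(w-u)\rangle_\pi-\bar V_1(s_1).$$
So (L3) asks for an $\varepsilon$-maximizer of $J_{\theta^\star}(\cdot,w)$.

By (4), (5) and (7), every $\pi$ and every $\theta\in\mathcal C$ satisfy
$$|J_\theta(\pi,w)+\bar V_1(s_1)-J(\pi)|\le2p^5\langle b\rangle_\pi\le(\Delta(\pi)+\varepsilon_0)/2.$$
Comparing with an optimal policy shows that any maximizer $\pi$ of $J_\theta(\cdot,w)$ has $\Delta(\pi)\le2\varepsilon_0$. By (5)–(7), the value function of this $\pi$ in any model of $\mathcal C$ satisfies $\mathbb E^\pi|W_h|\le4\varepsilon_0$.

Start from $\mathcal C'=\mathcal C$. Repeat the following while there are $w\in\mathcal E(p^3)$, models $\theta,\theta'\in\mathcal C'$, and a maximizer $\pi$ of $J_\theta(\cdot,w)$ with $|J_\theta(\pi,w)-J_{\theta'}(\pi,w)|>2p^2\gamma$. Play $\pi$ for $N$ episodes. For each of the two value functions $W$ and each $h$, delete every $\vartheta\in\mathcal C'$ for which the batch average of
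$$X_\vartheta=\phi_h^{W_{h+1}}(s_h,a_h)^\top\vartheta_h-W_{h+1}(s_{h+1})$$
exceeds $\gamma$ in absolute value.

Here $|X_\vartheta|\le2p^4$ and $\mathbb E|X_\vartheta|\le p^5\langle b\rangle_\pi+8\varepsilon_0\le9\varepsilon_0$. Also $\mathbb EX_\vartheta=x_h^\top(\vartheta_h-\theta_h^\star)$, where $x_h=\mathbb E^\pi\phi_h^{W_{h+1}}$. By Lemma A.1, $\theta^\star$ is never deleted, and every survivor satisfies $|x_h^\top(\vartheta_h-\theta_h^\star)|\le2\gamma$.

In round $j$, one of the two models gives a value more than $p^2\gamma$ away from $J_{\theta^\star}(\pi,w)$. Let $v^j$ be that model minus $\theta^\star$, and let $x^j$ be its vector $(x_h)_h$. By (7), $|(x^j)^\top v^j|>p^2\gamma$. Lemma A.2 shows that there are fewer than $p$ rounds. Their total suboptimality is at most $2pN\varepsilon_0$.

Finally, define $\pi(w)$ by maximizing $J_\theta(\pi,w)$ jointly over $\pi$ and $\theta\in\mathcal C'$. Since the loop has ended and $\theta^\star\in\mathcal C'$,
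$$J_{\theta^\star}(\pi(w),w)\ge\max_\pi J_{\theta^\star}(\pi,w)-2p^2\gamma,$$
which is (L3). ∎

### A.4 Proof of Theorem 4.3

Let $x^\pi=(\mathbb E^\pi\psi_h)_h$, and let $x^\star$ be this vector for an optimal policy. Define
$$\Phi(z)=\max_\pi\{(x^\pi-x^\star)^\top z-\Delta(\pi)\},\qquad G(\Lambda)=\mathbb E_{\xi\sim\mathcal N(0,\Lambda^{-1})}\Phi(72\xi).$$
The function $\Phi$ is convex, and $0\le\Phi(z)\le2\sqrt H\|z\|$. By Jensen's inequality, $G$ is nonincreasing in the Loewner order.

We may treat the last phase as complete, with $n\le K$. Fix a phase and put $\Lambda=\Lambda_{n+1}$. Let $\eta_{t,h}=y_{t,h}-f_{t,h}'^\top u_h$. By (L1) and (L2), these are martingale differences with conditional variance at most $1$ and $|\eta_{t,h}|\le4\sqrt H$. Define
$$Z_t=(\omega'_{t,h}f'_{t,h}\eta_{t,h})_h,\qquad Z=\sum_tZ_t,\qquad\Gamma=\sum_tZ_tZ_t^\top.$$
Let $\mathcal D$ consist of all earlier phases, together with this phase's perturbations and design episodes. Given $\mathcal D$, the vectors $Z_t$ are independent and centered.

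We have $\Lambda^0\succeq p^{-3}I$ and $\|Z_t\|\le p^2$. So all estimates, perturbations and values of $\Phi$ below have second moment $O(K^8)$. By Cauchy–Schwarz, an event of probability $O(K^{-10})$ contributes $O(1/K)$ to their expectations.

**Lemma A.3.** With probability $1-O(K^{-10})$,
$$\|\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}-I\|\le1/p,\qquad\Gamma\preceq4\Lambda,\qquad\|Z\|_{\Lambda^{-1}}\le p.$$

*Proof.* Fix $z$ with $\|z\|_{\Lambda^0}=1$. Put $q_t=\|z\|^2_{\Lambda_t}$ and $q=\|z\|_\Lambda^2\in[1,K^2]$. Consider
$$X_t=\sum_h\omega_{t,h}(f_{t,h})(z_h^\top f_{t,h})^2,\qquad X'_t=\sum_h\omega'_{t,h}(z_h^\top f'_{t,h})^2,\qquad X''_t=(z^\top Z_t)^2.$$
Given the past and $\xi_t$, the first two have the same mean $\mu_t$. The third has mean at most $\mu_t$, because the $\eta_{t,h}$ are orthogonal across $h$ and the weights are at most $1$. By the choice of weights, all three are at most $16H^2\tau q_t\le p^{-6}q_t$.

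For each power of two $q'\le2K^2$, multiply the three sequences by the predictable indicator $\mathbf 1\{q_t\le q'\}$. Apply (S3) with $\alpha=p^{-2}$ and $\iota=p$. Taking $q'\in[q,2q]$ shows that each of the three sums is within $p^{-2}(q+\sum_t\mu_t)$ of the sum of its conditional means. Since $\sum_tX_t\le q$, we obtain
$$\sum_t\mu_t\le2q,\qquad\Big|\sum_t(X_t-X'_t)\Big|\le6q/p^2,\qquad\sum_tX''_t\le3q.$$

Write $\sum_t\mu_t=z^\top\bar\Lambda z$, where $\bar\Lambda$ is determined by $\mathcal D$. The matrices $\Lambda,\Lambda',\bar\Lambda,\Gamma$ are all at most $K^2\Lambda^0$. Take a union bound over a $K^{-3}$-net of the $\Lambda^0$-sphere, of size at most $(3K^3)^{dH}$. This proves the first two claims, and also $\bar\Lambda\preceq3\Lambda$.

Now condition on any $\mathcal D$ with $\bar\Lambda\preceq3\Lambda$. If $\|z\|_\Lambda=1$, the variables $z^\top Z_t$ are independent, centered and bounded by $1$, with total variance at most $3$. Bernstein's inequality on a $1/2$-net gives $\|Z\|_{\Lambda^{-1}}\le CdH\log K\le p$. ∎

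**Lemma A.4.** Let $e'$ be the new estimate minus $u$. Then $\|e'\|_\Lambda\le2p$ with probability $1-O(K^{-10})$, and
$$\mathbb E[\Phi(6e')+\Phi(-6e')]\le3\,\mathbb EG(\Lambda)+O(1/K).$$

*Proof.* We have $e'=(\Lambda')^{-1}(Z-\Lambda^0u)$ and $\|\Lambda^0u\|_{\Lambda^{-1}}\le\|u\|_{\Lambda^0}\le1$. On the event of Lemma A.3,
$$e'=\Lambda^{-1}Z+\beta,\qquad\|\beta\|_\Lambda\le(2/p)\|Z\|_{\Lambda^{-1}}+2\le4.$$
This gives the first claim. By convexity, $\Phi(\pm6e')\le\frac12\Phi(\pm12\Lambda^{-1}Z)+\frac12\Phi(\pm12\beta)$. We bound the two terms in turn.

Let $\chi,\chi_1,\chi_2,\dots$ be independent standard Gaussians, and note that $\mathbb E|\chi|\ge2/3$. Conditionally on $\mathcal D$, symmetrization and Jensen's inequality give
$$\mathbb E\Phi(\pm12\Lambda^{-1}Z)\le\mathbb E\Phi\Big(24\Lambda^{-1}\sum_t\mathrm{sign}(\chi_t)Z_t\Big)\le\mathbb E\Phi\Big(36\Lambda^{-1}\sum_t\chi_tZ_t\Big).$$
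Given the data, the last argument is a centered Gaussian. When $\Gamma\preceq4\Lambda$, its covariance is at most $72^2\Lambda^{-1}$. So this expectation is at most $\mathbb EG(\Lambda)+O(1/K)$.

For the second term, fix $\pi$ and put $s=\|x^\pi-x^\star\|_{\Lambda^{-1}}$. Since $\Phi\ge0$,
$$G(\Lambda)\ge\mathbb E\big[(72s\chi-\Delta(\pi))\mathbf 1\{\chi>0\}\big]\ge\tfrac12(48s-\Delta(\pi)).$$
Maximizing over $\pi$ gives $\Phi(\pm12\beta)\le2G(\Lambda)$. Adding the bounds for both signs proves the lemma. ∎

**Lemma A.5.** Let $a_t=\mathbb E\langle\psi^\top\xi_t\rangle_{\pi_t}$. Then
$$\sum_{t\le n}a_t=O\Big(\sqrt{ndH\min\{H\log A,d\mathcal V\}}\,\log K+p^{12}\Big).$$

*Proof.* Put $\ell_t=\mathbb E\sum_h\min\{\tau,\|f_{t,h}\|^2_{\Lambda_{t,h}^{-1}}\}$. By (S2), $\sum_t\ell_t\le4dH\log K\le p$. With probability $1-K^{-10}$, every $h$ satisfies
$$\|\xi_{t,h}\|^2_{\Lambda_{t,h}}\le Cd\log K,\quad\text{and hence}\quad\|144\xi_{t,h}\|_{M_h}\le p^3/2.\tag{8}$$

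Call $(h,s,a)$ *light* if $\|\psi_h/\sigma_h\|^2_{\Lambda_{t,h}^{-1}}\le\tau$. This property does not depend on $\xi_t$. The expected number of other steps in the episode is at most $\ell_t/\tau$. By (8), they contribute at most $p^3\ell_t/\tau+O(1/K)$ to $a_t$.

We bound the contribution of the light steps in two ways.

- Apply Lemma 3.3 to $\psi\mathbf 1\{\text{light}\}$, conditionally on the past. Since $\sigma^2\le4$, this gives $\sqrt{8H\log A\cdot\ell_t}$.
- Use (8), Cauchy–Schwarz and (L2). This gives $\sqrt{Cd\log K\cdot\mathcal V\ell_t}+O(1/K)$.

Take the smaller bound and sum over $t$ by Cauchy–Schwarz. ∎

**Completing the proof.** Let $e=\hat u-u$ at the start of the phase, and put $\Psi=\mathbb E[\Phi(6e)+\Phi(-6e)]$. Let $\varepsilon_t$ be the suboptimality of $\pi_t$ for $\psi^\top(e+144\xi_t)$.

By Lemma A.4 applied to the previous phase, $\|\hat u_h\|_{M_h}\le p+2p^2\sqrt H\le p^3/2$ with probability $1-O(K^{-10})$. In the first phase $\hat u=0$. Together with (8) and (L3), this gives $\mathbb E\varepsilon_t\le\varepsilon+O(1/K)$.

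Write $x=x^{\pi_t}-x^\star$. The definition of $\varepsilon_t$, the definition of $\Phi$, and convexity give
$$\Delta(\pi_t)+\Phi(e+144\xi_t)\le x^\top e+144x^\top\xi_t+\varepsilon_t,$$
$$x^\top e\le\tfrac12\Delta(\pi_t)+\tfrac12\Phi(2e)\le\tfrac12\Delta(\pi_t)+\tfrac16\Phi(6e),$$
$$2\Phi(72\xi_t)\le\Phi(e+144\xi_t)+\tfrac16\Phi(-6e).$$
Add these inequalities, take expectations and sum over $t$. We have $\mathbb E[(x^\star)^\top\xi_t]=0$ and $\mathbb E\Phi(72\xi_t)=\mathbb EG(\Lambda_t)\ge\mathbb EG(\Lambda)$. Hence
$$\tfrac12\sum_t\mathbb E\Delta(\pi_t)+2n\,\mathbb EG(\Lambda)\le S+\frac{n\Psi}6,\qquad S:=\sum_t(144a_t+\mathbb E\varepsilon_t).\tag{9}$$

Index the phases by $j$, so that $n=2^j$, and put $B_j=2^j\Psi_j$. Lemma A.4 and (9) give
$$B_{j+1}\le\tfrac12B_j+3S_j+O(1),\qquad B_0\le24Hp.$$
Each policy is played twice, so (9) bounds the regret of phase $j$ by $4S_j+B_j$. By Lemma A.5,
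$$S_j=O\Big(\sqrt{2^jdH\min\{H\log A,d\mathcal V\}}\,\log K+2^j\varepsilon+p^{12}\Big).$$
Summing over the $O(\log K)$ phases proves the theorem. ∎

### A.5 Proofs of the lower bounds

**Proof of Lemma 5.2.** Each wrong coordinate of the chosen action costs $2\alpha$. Flipping $\zeta_{ij}$ changes the mean reward by $2\alpha$, and only in context $i$. All means lie in $[-1/2,1/2]$, so each such round contributes KL divergence at most $(2\alpha)^2/(3/4)$.

The divergence between the two laws of the history is thus at most $\frac{16}3\alpha^2K/m=\frac13$. By Pinsker's inequality, their total variation distance is below $1/2$. So in every round and context, each coordinate is wrong with probability at least $1/4$. The regret is at least $Kk\alpha/2=k\sqrt{mK}/8$. ∎

**Proof of Theorem 5.3.** In both constructions, surplus actions duplicate existing ones.

*Completeness.* Let $k=\min\{d-1,\lfloor\log_2A\rfloor\}$ and $m=\lfloor(d-1)/k\rfloor$. Step 1 has zero reward and a constant feature. Each later step is an independent copy of $\mathcal B_{m,k}$, whose state is a fresh context and whose features are $\phi(i,a)=(1,e_i\otimes a)$.

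Mean rewards are linear in these features, and every expected next value is a constant. So the MDP is Bellman complete. Since $K\ge d^2H^2$, we have $\alpha k\le1/(4H)$, and hence $|Q^\pi_h|\le1$.

A learner for one copy can simulate the others, so Lemma 5.2 applies to each copy. The regret is at least $(H-1)k\sqrt{mK}/8$. Since $mk\ge(d-1)/2$, this is $\Omega(H\sqrt{dkK})$.

*Linear mixtures.* Let $D=\lfloor H/4\rfloor$, $k=\min\{d-1,D\lfloor\log_2A\rfloor\}$ and $m_0=\lfloor(d-1)/k\rfloor$. An episode proceeds as follows.

1. Step 1 draws a uniform context $(i,h_0)\in[m_0]\times\{D+2,\dots,2D+1\}$ and stores it in the state.
2. The actions at steps $2,\dots,D+1$ write a vector $a\in\{\pm1\}^k$ into the state.
3. The state waits until step $h_0$. It then moves to an absorbing good state with probability $(1+\alpha a^\top\zeta_{(i,h_0)})/2$, and to an absorbing bad state otherwise.
4. The good state pays $1/H$ at each step from $2D+2$ on. All other rewards are zero.

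At each step, take the kernel with $\alpha=0$ as one basis element. For each $(i,j)\in[m_0]\times[k]$, add the signed kernel that equals $\frac{a_j}2(\delta_{\rm good}-\delta_{\rm bad})$ on the states with index $i$ that exit at this step, and vanishes elsewhere. The MDP is then a linear mixture of dimension $1+m_0k\le d$.

Reaching the good state is worth at least $1/4$. So an episode is one round of $\mathcal B_{m_0D,k}$, with regret scaled by at least $1/8$. The condition $\alpha k\le1/2$ follows from $K\ge d^2H^2$. By Lemma 5.2, the regret is at least $k\sqrt{m_0DK}/64=\Omega(\sqrt{dkHK})$, where $k=\Theta(\min\{d,H\log A\})$. ∎
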